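# A SHORT PROOF OF THE ANALYTICITY OF CHOLESKY WEIGHTED CENTRAL PATHS UNDER STRICT COMPLEMENTARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a strictly feasible primal-dual pair of semidefinite programs with strictly complementary solutions. Chua proved that its Cholesky weighted centers are jointly analytic in the path parameter and the weights, up to and including parameter zero. We give a short, self-contained proof. A triangular rescaling turns the path into the centers of an analytic family of problems that remains strictly feasible at parameter zero, so that the boundary case reduces to the interior case. The same argument yields Chua's theorem on extended weighted centers. Under the same assumptions, we also shorten the proof of his two characterizations of the Lipschitzian error bound for strictly feasible sequences that stay in a wide neighborhood of the central path and whose duality gaps tend to zero.

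*Mathematics Subject Classification.* 90C22, 90C25, 90C51.

*Key words and phrases.* Semidefinite programming, weighted center, strict complementarity, error bound.

## 1. Introduction

The local convergence of interior-point methods for semidefinite programming (SDP) is closely tied to the way central paths approach the optimal set. Under strict feasibility and strict complementarity, Luo, Sturm and Zhang [10] showed that the distance from the central path to its limit is at most proportional to the duality gap, and Halická [5] showed that the path is analytic at its limit. Weighted paths were treated by Preiß and Stoer [13], Lu and Monteiro [8, 9], and Halická and Trnovská [6]. Without strict complementarity, the central path and the weighted Alizadeh–Haeberly–Overton paths become analytic after a power reparametrization [1, 11].

We are concerned with the Cholesky weighted centers of [2]. The main theorem of Chua [3, Theorem 9] says that, under strict feasibility and strict complementarity, they are analytic *jointly* in the path parameter $\nu\ge0$ and the weights. The obstacle is that the Jacobian of the defining equations can be singular at $\nu=0$. Following a method used by Stoer and Wechs [14], the proof in [3] has three stages:

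1. It imports from [2] the convergence of the paths and the description of their limits as weighted centers of the optimal faces.
2. It rescales blocks of the variables, rewrites the equations as ten block equations, and constructs a solution of these at $\nu=0$.
3. It shows, block by block, that the new Jacobian is nonsingular at this solution.

The proof in Section 2 needs none of these stages. We rescale by triangular congruences depending on a real number $t$ with $t^2=\nu$. The centrality equation then no longer involves $t$, and only the constraint subspace moves. The key observation is that the rescaled problem is still *strictly feasible* at $t=0$, as two explicit matrices show. Thus $t=0$ is an ordinary interior case, and the only Jacobian to be inverted is a positive definite Hessian. Convergence of the paths is a consequence. Beyond calculus and linear algebra, we use only the analytic implicit function theorem. Section 3 gives a short proof of the other principal result of [3], on error bounds.

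Several ingredients are known. Scaling by $\sqrt\nu$ occurs in [8, 13], and passing from an even function of $t$ to a function of $t^2$ is a standard device. The weighted barrier and the use of triangular changes of variables come from [2, 4]. Lemma 1 is essentially the known interior theory [2, 3], which we reprove. Lemma 2 is the familiar fact that a rational curve of subspaces extends across a missing point; it takes the place of the echelon reduction of the constraints in [3, 8, 13]. Our contribution is the reduction of the boundary case to the interior case through strict feasibility of the limiting problem.

**Notations and conventions.** We write $\mathbb S^n$ for the space of real symmetric $n\times n$ matrices, $\mathbb S^n_{++}$ for the positive definite ones, and $\mathbb D^n_{++}$ for the positive definite diagonal ones. The inner product is $A\bullet B=\operatorname{tr}(A^TB)$, and $\|\cdot\|$ is the associated norm. The standard basis vectors are $e_1,\dots,e_n$.

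The Cholesky factor $L_X$ of $X\in\mathbb S^n_{++}$ is the lower triangular matrix with positive diagonal such that $X=L_XL_X^T$. By its uniqueness, every invertible lower triangular $G$ satisfies

$$L_{GXG^T}=GL_XJ,\qquad J=\operatorname{Diag}(\operatorname{sign}G_{11},\dots,\operatorname{sign}G_{nn}).\tag{1.1}$$

A map on a subset of a Euclidean space is *analytic* if, near each point of the subset, it is the restriction of a real analytic map on an open set. The analytic implicit function theorem [7] states: if $\Psi(y,p)$ is analytic near a zero $(y_0,p_0)$ and $\partial\Psi/\partial y$ is invertible there, then near $p_0$ there is an analytic map $y(p)$ with $y(p_0)=y_0$ and $\Psi(y(p),p)=0$.

## 2. Analyticity of Central Paths

Fix a linear subspace $\mathcal L\subseteq\mathbb S^n$ and matrices $\widehat X,\widehat S\in\mathbb S^n_{++}$. They define the strictly feasible pair

$$\inf\{\widehat S\bullet X: X\in\widehat X+\mathcal L,\ X\succeq0\},\qquad \inf\{\widehat X\bullet S: S\in\widehat S+\mathcal L^\perp,\ S\succeq0\}.\tag{2.1}$$

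Feasible matrices $X^*,S^*$ are *strictly complementary solutions* if $S^*X^*=0$ and $X^*+S^*\succ0$, or equivalently

$$\operatorname{Ker}S^*=\operatorname{Im}X^*.\tag{2.2}$$

### 2.1. Cholesky Weighted Centers

We shall need to vary the data. Given a subspace $\mathcal M\subseteq\mathbb S^n$ and $X_0,S_0\in\mathbb S^n$, call the triple $(\mathcal M,X_0,S_0)$ *strictly feasible* if both $X_0+\mathcal M$ and $S_0+\mathcal M^\perp$ meet $\mathbb S^n_{++}$. For $D\in\mathbb D^n_{++}$, a *$D$-center* of the triple is a pair of positive definite matrices $(X,S)$ with

$$X\in X_0+\mathcal M,\qquad S\in S_0+\mathcal M^\perp,\qquad L_X^TSL_X=D.$$

For $\nu>0$, the *Cholesky weighted center* $(X(\nu,D),S(\nu,D))$ of (2.1) is the $\nu D$-center of $(\mathcal L,\widehat X,\widehat S)$. The first lemma shows that it is well defined.

**Lemma 1.** *A strictly feasible triple has exactly one $D$-center for each $D\in\mathbb D^n_{++}$.*

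*Moreover, let $(\mathcal M_\theta,X_\theta,S_\theta)$ be strictly feasible for all $\theta$ in an open subset of a Euclidean space. If $X_\theta$, $S_\theta$ and some basis of $\mathcal M_\theta$ are analytic in $\theta$, then the $D$-center is analytic in $(\theta,D)$.*

*Proof.* On $\mathbb S^n_{++}$, let
$$f_D(X)=-\sum_i D_{ii}\log (L_X)_{ii}^2 .$$
This is analytic in $(X,D)$, since $(L_X)_{ii}^2$ is a ratio of consecutive leading principal minors of $X$. For small $H\in\mathbb S^n$, the Schur complement formula gives
$$(L_{I+H})_{ii}^2=1+H_{ii}-\sum_{j<i}H_{ij}^2+O(\|H\|^3).$$
Together with (1.1), this yields
$$f_D(X+L_XHL_X^T)=f_D(X)-D\bullet H+\sum_iD_{ii}\Big(\tfrac12H_{ii}^2+\sum_{j<i}H_{ij}^2\Big)+O(\|H\|^3).$$
Hence $\nabla f_D(X)=-L_X^{-T}DL_X^{-1}$, and the Hessian of $f_D$ is positive definite. It follows that $(X,S)$ is a $D$-center of $(\mathcal M,X_0,S_0)$ exactly when $S=-\nabla f_D(X)$ and $X$ is a critical point of the strictly convex function
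$$g(X)=S_0\bullet X+f_D(X)\quad\text{on }(X_0+\mathcal M)\cap\mathbb S^n_{++}.$$
This proves uniqueness.

Replacing $S_0$ by a positive definite element of $S_0+\mathcal M^\perp$ changes $g$ by a constant. So, for existence, we may assume $S_0\succeq\varepsilon I$ with $\varepsilon>0$. Writing $L=L_X$, we have
$$g(X)\ge\sum_{i>j}\varepsilon L_{ij}^2+\sum_i\big(\varepsilon L_{ii}^2-D_{ii}\log L_{ii}^2\big).$$
Each summand is bounded below. On a sublevel set of $g$, therefore, $L$ is bounded and its diagonal is bounded away from zero. The sublevel sets are thus compact, and $g$ has a minimizer.

Finally, let $A_i(\theta)$ be the analytic basis and write $X=X_\theta+\sum_i y_iA_i(\theta)$. The critical point equations $A_i(\theta)\bullet(S_\theta+\nabla f_D(X))=0$ are analytic in $(y,\theta,D)$. Their Jacobian in $y$ is the positive definite matrix with entries $\nabla^2f_D(X)[A_i(\theta),A_j(\theta)]$. By the implicit function theorem and uniqueness, $X$ is analytic in $(\theta,D)$. So is $S=-\nabla f_D(X)$. □

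The second lemma will supply the analytic basis.

**Lemma 2.** *Let $A(t)$ be a polynomial matrix whose columns are independent for every real $t\ne0$. There is a polynomial matrix whose columns are independent for every real $t$, and whose column space equals that of $A(t)$ for $t\ne0$.*

*Proof.* Suppose $A(0)c=0$ with $c\neq0$. Multiply $A(t)$ on the right by a constant invertible matrix with first column $c$. The first column of the product vanishes at $0$; divide it by $t$. This preserves the column spaces for $t\ne0$ and lowers the degree of the nonzero polynomial $\det(A(t)^TA(t))$ by two. After finitely many repetitions, the columns are independent at $0$. □

We can now prove Chua's theorem.

**Theorem 3** ([3, Theorem 9]). *Assume that (2.1) has strictly complementary solutions. Then the limit $(X(0,D),S(0,D))=\lim_{\nu\downarrow0}(X(\nu,D),S(\nu,D))$ exists for each $D\in\mathbb D^n_{++}$, and*
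$$(\nu,D)\mapsto(X(\nu,D),S(\nu,D))$$
*is analytic on $[0,\infty)\times\mathbb D^n_{++}$.*

*Proof.* Analyticity for $\nu>0$ follows from Lemma 1. To treat $\nu=0$, fix strictly complementary solutions $X^*,S^*$. The affine spaces in (2.1) are then $X^*+\mathcal L$ and $S^*+\mathcal L^\perp$.

*Step 1: the rescaling.* Take the reduced echelon basis $(v_i)_{i\in B}$ of $\operatorname{Im}X^*$. Here $B\subseteq\{1,\dots,n\}$, the first nonzero entry of $v_i$ is a $1$ in position $i$, and $v_i$ vanishes at the other positions in $B$. Then $E=\sum_{i\in B}v_ie_i^T$ is lower triangular, $E^2=E$, and $\operatorname{Im}E=\operatorname{Im}X^*$. Put $F=I-E$, so that $FX^*=0$ and $S^*E=0$. The lower triangular matrices
$$T_t=E+tF,\qquad R_t=tE+F\qquad(t\in\mathbb R)$$
satisfy
$$T_tR_t=R_tT_t=tI,\qquad T_tX^*T_t^T=X^*,\qquad R_t^TS^*R_t=S^*.\tag{2.3}$$
For $t\neq0$, define
$$\mathcal L_t=R_t\mathcal LR_t^T,\qquad\text{so that}\qquad\mathcal L_t^\perp=T_t^T\mathcal L^\perp T_t.\tag{2.4}$$
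Apply Lemma 2 to the vectors $R_tA_iR_t^T\in\mathbb S^n$, where $(A_i)$ is a basis of $\mathcal L$. This defines a subspace $\mathcal L_0$ such that $\mathcal L_t$ has a polynomial basis on all of $\mathbb R$.

*Step 2: the triple $(\mathcal L_t,X^*,S^*)$ for $t\neq0$.* By (2.3) and (2.4), the map
$$(Y,W)\mapsto(X,S)=(T_tYT_t^T,\ R_t^TWR_t)\tag{2.5}$$
is a bijection from $(X^*+\mathcal L_t)\times(S^*+\mathcal L_t^\perp)$ onto $(X^*+\mathcal L)\times(S^*+\mathcal L^\perp)$. It preserves positive definiteness in both directions, so the triple is strictly feasible. If $(Y,W)$ is its $D$-center, then $L_X=T_tL_YJ$ by (1.1), and
$$L_X^TSL_X=JL_Y^T(R_tT_t)^TW(R_tT_t)L_YJ=t^2JDJ=t^2D.$$
Thus (2.5) sends this center to $(X(t^2,D),S(t^2,D))$, for either sign of $t$.

*Step 3: the triple is strictly feasible at $t=0$.* For $t\ne0$, (2.4) gives
$$R_t(\widehat X-X^*)R_t^T\in\mathcal L_t,\qquad T_t^T(\widehat S-S^*)T_t\in\mathcal L_t^\perp.$$
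The orthogonal projection onto $\mathcal L_t$ is continuous in $t$, because $\mathcal L_t$ has a continuous basis. Letting $t\to0$, we obtain $F\widehat XF^T\in\mathcal L_0$ and $E^T\widehat SE\in\mathcal L_0^\perp$. So
$$X^*+F\widehat XF^T\in X^*+\mathcal L_0,\qquad S^*+E^T\widehat SE\in S^*+\mathcal L_0^\perp.$$
Both matrices are sums of positive semidefinite matrices. The first has range $\operatorname{Im}E+\operatorname{Im}F=\mathbb R^n$. By (2.2), the second has kernel
$$\operatorname{Ker}S^*\cap\operatorname{Ker}E=\operatorname{Im}E\cap\operatorname{Ker}E=\{0\}.$$
Hence both are positive definite.

*Step 4: return to $\nu$.* By Lemma 1, the $D$-center of $(\mathcal L_t,X^*,S^*)$ is analytic in $(t,D)\in\mathbb R\times\mathbb D^n_{++}$. So is its image $\Phi(t,D)$ under (2.5), a formula that is polynomial in $t$. By Step 2,
$$\Phi(t,D)=(X(t^2,D),S(t^2,D))\qquad(t\neq0).$$
Therefore the limit in the theorem exists and equals $\Phi(0,D)$, and $\Phi$ is even in $t$.

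Let $d$ denote the diagonal of $D$. At any point $(0,\widehat D)$, evenness gives a Taylor series of the form
$$\Phi(t,D)=\sum_{j,\alpha}c_{j\alpha}\,t^{2j}(d-\widehat d)^\alpha,$$
which converges absolutely for $|t|<r$ and $\|d-\widehat d\|_\infty<r$, for some $r>0$. Then $\sum_{j,\alpha} c_{j\alpha}\nu^j(d-\widehat d)^\alpha$ converges absolutely for $|\nu|<r^2$ and the same $d$, and it equals $(X(\nu,D),S(\nu,D))$ when $\nu\geq0$. This is the required analytic extension. □

### 2.2. Extended Weighted Centers

Assume again that $X^*,S^*$ are strictly complementary solutions. For invertible $P$ and $\nu>0$, the *extended center* $(X(\nu,D,P),S(\nu,D,P))$ is the pair $(X,S)$ for which $(P^TXP,P^{-1}SP^{-T})$ is the $\nu D$-center of
$$(P^T\mathcal LP,\ P^TX^*P,\ P^{-1}S^*P^{-T}).\tag{2.6}$$
This transformation preserves strict feasibility and strict complementarity. By Theorem 3, we may define the value at $\nu=0$ as the limit.

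Call the index set of the reduced echelon basis of a subspace of $\mathbb R^n$ its *pivot set*.

**Theorem 4.** *Assume that (2.1) has strictly complementary solutions $X^*,S^*$. Let $P_\theta$ be an invertible matrix depending analytically on $\theta$ in an open subset $\Theta$ of a Euclidean space. If the pivot set $B$ of $\operatorname{Im}(P_\theta^TX^*)$ does not depend on $\theta$, then*
$$(\nu,D,\theta)\mapsto(X(\nu,D,P_\theta),S(\nu,D,P_\theta))$$
*is analytic on $[0,\infty)\times\mathbb D^n_{++}\times\Theta$.*

*Proof.* We show that Step 1 can be carried out for (2.6) analytically in $\theta$. Keep $E,F,R_t,\mathcal L_t$ for the original problem. Let the columns of $V$ be a basis of $\operatorname{Im}X^*$, and let $C$ have columns $e_i$, $i\in B$. The triangular projection of Step 1 for (2.6) is
$$E_\theta=P_\theta^TV(C^TP_\theta^TV)^{-1}C^T,$$
which is analytic in $\theta$. (It is $0$ if $X^*=0$.) Put $F_\theta=I-E_\theta$ and $R_{t,\theta}=tE_\theta+F_\theta$. Since $F_\theta P_\theta^TE=0$, the analytic matrix
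$$K_{t,\theta}=E_\theta P_\theta^TE+tE_\theta P_\theta^TF+F_\theta P_\theta^TF$$
satisfies $K_{t,\theta}R_t=R_{t,\theta}P_\theta^T$. Both $R_t$ and $R_{t,\theta}$ have determinant $t^{|B|}$. Hence $\det K_{t,\theta}=\det P_\theta\ne0$ for $t\neq0$, and by continuity also for $t=0$.

The subspace $K_{t,\theta}\mathcal L_tK_{t,\theta}^T$ therefore has an analytic basis on $\mathbb R\times\Theta$. For $t\ne0$ it equals $R_{t,\theta}(P_\theta^T\mathcal LP_\theta)R_{t,\theta}^T$, as (2.4) requires. Steps 2 and 3 now apply to (2.6) for each $\theta$, and Step 4 applies with $(D,\theta)$ in place of $D$. For $\nu>0$, use Lemma 1 directly. Undoing the congruences by $P_\theta$ preserves analyticity. □

Chua's theorem on extended centers [3, Theorem 11] concerns $P=\widehat QL$. There $L$ ranges over the invertible lower triangular matrices, and $\widehat Q$ is a fixed orthogonal matrix with $\operatorname{Im}(\widehat Q^TX^*)=\operatorname{span}(e_1,\dots,e_k)$. Since $L^T$ preserves this span, the pivot set is always $\{1,\dots,k\}$, and Theorem 4 applies.

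The application to homogeneous cone programming [3, Theorem 12] combines the statement of Theorem 3 with semidefinite representations of homogeneous cones. That deduction is unchanged, and we do not repeat it.

## 3. Error Bounds

Let $\mathcal O_p$ and $\mathcal O_d$ be the primal and dual optimal sets of (2.1). The proof below keeps the sign computation on the off-diagonal block from [3]; see also [10]. In place of the block inverse estimates and the external error bound used in [3], it uses an eigenvalue observation and a limit of normalized differences. The latter is a standard device in variational analysis (see, e.g., [12]).

**Theorem 5** ([3, Corollary 21]). *Assume that (2.1) has strictly complementary solutions. Let $(X_j,S_j)$ be strictly feasible pairs such that $\nu_j:=X_j\bullet S_j\to0$ and $\lambda_{\min}(S_jX_j)\ge\rho\nu_j$ for a fixed $\rho>0$. The following are equivalent:*

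- (LB) $\ \delta_j:=\max\{\operatorname{dist}(X_j,\mathcal O_p),\operatorname{dist}(S_j,\mathcal O_d)\}=O(\nu_j)$;
- (C1) $\ \|S_jX_j\|\,\|(S_jX_j)^{-1}\|=O(1)$;
- (C2) $\ \|S_jX_j\|=O(\nu_j)$.

*Proof.* *(C1) ⇔ (C2).* The eigenvalues of $Z_j=S_jX_j/\nu_j$ lie in $[\rho,1]$. Thus $\|Z_j^{-1}\|\ge1$, and (C1) implies (C2). Also $\det Z_j\ge\rho^n$, so Cramer's rule gives the converse.

*(LB) ⇒ (C2).* Fix strictly complementary solutions $X^*,S^*$, and write matrices in blocks for the orthogonal decomposition $\mathbb R^n=\operatorname{Im}X^*\oplus\operatorname{Im}S^*$. On the feasible sets, the two objectives differ by constants from $S^*\bullet X$ and $X^*\bullet S$. Hence $\mathcal O_p$ and $\mathcal O_d$ consist of the feasible matrices supported in the $(1,1)$ block and the $(2,2)$ block, respectively.

Let $X_j'\in\mathcal O_p$ and $S_j'\in\mathcal O_d$ be the points nearest to $X_j$ and $S_j$. Since $S_j'X_j'=0$,
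$$S_jX_j=(S_j-S_j')X_j+S_j'(X_j-X_j').\tag{3.1}$$
The relation $(X_j-\widehat X)\bullet(S_j-\widehat S)=0$ gives $X_j\bullet\widehat S+\widehat X\bullet S_j=\nu_j+\widehat X\bullet\widehat S$. So $X_j$ and $S_j$ are bounded, and hence so are $X_j'$ and $S_j'$. Now (3.1) gives $\|S_jX_j\|=O(\delta_j)$.

*(C2) ⇒ (LB).* The eigenvalue hypothesis says that $S_j\succeq\rho\nu_jX_j^{-1}$. Since $(X_j-X^*)\bullet(S_j-S^*)=0$,
$$\nu_j=X_j\bullet S^*+X^*\bullet S_j\ge\rho\nu_j\operatorname{tr}\big(X_j^{-1/2}X^*X_j^{-1/2}\big).$$
Hence $X_j\succeq\rho X^*$. Symmetrically, $S_j\succeq\rho S^*$.

Suppose that (C2) holds and (LB) fails. Along a subsequence, $\delta_j/\nu_j\to\infty$ and
$$(X_j,S_j)\to(\bar X,\bar S),\qquad \delta_j^{-1}(X_j-X_j',\,S_j-S_j')\to(U,V)\in\mathcal L\times\mathcal L^\perp,$$
with $\max\{\|U\|,\|V\|\}=1$. The pair $(\bar X,\bar S)$ is optimal, so $(X_j',S_j')$ converges to it too. By the previous paragraph, $\bar X_{11}\succ0$ and $\bar S_{22}\succ0$.

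Dividing (3.1) by $\delta_j$ and using (C2), we obtain $V\bar X+\bar SU=0$. In blocks,
$$V_{11}=0,\qquad U_{22}=0,\qquad V_{21}=-\bar S_{22}U_{21}\bar X_{11}^{-1}.$$
Therefore
$$0=U\bullet V=-2\big\|\bar S_{22}^{1/2}U_{21}\bar X_{11}^{-1/2}\big\|^2,$$
and $U_{21}=V_{21}=0$.

Thus $U\in\mathcal L$ is supported in the $(1,1)$ block. For large $j$, that block of $X_j'$ is positive definite, so $X_j'\pm\varepsilon U\in\mathcal O_p$ for small $\varepsilon>0$. As $X_j'$ is the nearest point, $(X_j-X_j')\bullet U=0$. Dividing by $\delta_j$ and passing to the limit gives $U=0$. The same reasoning gives $V=0$, a contradiction. □

## 4. Conclusion

For a strictly feasible SDP pair with strictly complementary solutions, a triangular rescaling removes the singularity of the Cholesky weighted center equations at $\nu=0$. Strict complementarity is what makes the limiting rescaled problem strictly feasible. Convergence and joint analyticity of the paths then follow from the interior theory. The same holds for extended centers along any analytic family of congruences with constant pivot set.
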